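# Exact Shuffle Load of Helper-Aided Dynamic Coded Distributed Computing under Cartesian Placement and Level Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic coded distributed computing (CDC), clusters of workers arrive, workers disconnect, and surviving caches cannot be changed. Li, Cheng, and Wu proposed a Cartesian product placement for this setting and proved constant-factor guarantees against one-shot Shuffle without disconnections. We determine the optimal Shuffle load of this placement over all codes, for any number of heterogeneous clusters and any disconnection set, under two conditions. First, the assignment is *level*: within each cluster, the workers that hold Reduce functions hold equally many. Second, there is a helper: either a server holds all files, or the connected workers without Reduce functions jointly do. The optimum is the expected maximum of explicit independent random variables, one per cluster. Without a helper, the same formula is accurate within a factor of 2 whenever all files survive, and within $R/(R-1)$ when each file is cached by at least $R\ge2$ reducing workers. The optimal code is linear but not one-shot, and the matching converse can exceed the acyclic index coding bound. With a server and level assignments, the Cartesian placement is also optimal among all placements with the same disconnection tolerance, both on average and in the worst case over the sets of reducing workers.

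## I. Introduction

Coded distributed computing [2] trades repeated Map computation for multicast opportunities in the Shuffle phase. Its optimal placement, which comes from coded caching [3], must be designed for a known set of workers. Li, Cheng, and Wu [1] considered a set that changes during the task. They give each cluster a Maddah-Ali–Niesen (MN) placement and combine the clusters by a Cartesian product, so an arrival never disturbs an existing cache. Their Shuffle scheme is within a factor of 2 or 4 of the best one-shot scheme when nobody disconnects. They leave disconnections and general Shuffle codes open.

The underlying question is how much communication a system assembled in this way needs. Three features make an exact answer difficult. First, the placement is symmetric only within clusters, and the acyclic bound that settles the symmetric case is no longer tight. Second, one-shot delivery is not optimal. Third, disconnections leave files with different numbers of copies, and a good code must combine different replication levels of different clusters.

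We resolve these difficulties by associating a random *index* with each cluster. The index depends only on that cluster, and the clusters interact only through the largest index. Our contributions are the following.

- We find the exact optimal load of the Cartesian placement for every disconnection set and every level assignment, provided that a server or the idle workers hold all files (Theorem 1). Without a helper, we bound the gap to the same formula (Theorem 2).
- We prove a converse for arbitrary placements, assignments, and codes, indexed by monotone paths in a cube (Theorem 3). Paths along one axis give the one-shot converse of [1], now without the one-shot restriction. A path that alternates among the clusters is tight.
- In the server-aided model, we show that the Cartesian placement is optimal among equally tolerant placements, simultaneously for all level assignment profiles (Theorem 4). We also find the exact load of stage-by-stage optimal placement when clusters arrive in a suitable order, for example with equal cache sizes and demands (Corollary 2).

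### A. Related Work

**CDC with a fixed worker set.** The homogeneous tradeoff was found in [2], and workers that only help to transmit were studied in [4]. Woolsey et al. [5] analyze heterogeneous combinatorial placements up to constant factors. Wang and Wu [6] treat arbitrary preset placements and give sufficient conditions for meeting the counting bound of [2].

**Dynamic coded caching.** Zhang et al. [7] concatenate two MN placements and give an order-optimal delivery. Wang et al. [8] develop Cartesian products of placement delivery arrays, on which [1] builds. Like these works, we add messages of different clusters at positions of a product array. We choose the messages so that the sums are linearly dependent, and then omit redundant sums. Yu et al. [9] omit redundant messages in a different situation, where the dependence comes from repeated requests. Our use of MDS codes to move data between multicast levels resembles the rate transfers of Tian [10].

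**Index coding.** The acyclic bound [11] proves the optimality of MN among uncoded placements [9], [12]. It also recently gave the exact load of a cyclic multi-access placement [13]. Our converse is an explicit consequence of the stronger submodularity constraints of [14], obtained through the Lovász extension [15]. To remove the server we use a theorem of Porter and Wootters [16] and a summation device from gradient coding [17].

**Bandit processes.** Our load formula has the form of Whittle's integral formula [18], and our converse schedules the clusters by an index rule in the manner of Gittins [19]. These results guided the construction, but the proofs do not depend on them.

### B. Notation

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $\mathbf 1\{\cdot\}$ for an indicator. We set $1/\infty=0$, and $\binom nk=0$ unless $0\le k\le n$.

### C. Paper Organization

The model is in Section II and the results are in Section III. Sections IV and V give numerical values and a small example. Section VI constructs the code, and Section VII lists what remains open. The appendices contain the converse and the other proofs.

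## II. System Model

### A. Problem Formulation

We use the model of [1]. There are $N$ files and $Q$ Reduce functions. The intermediate values (IVs) $v_{q,n}$, for $q\in[Q]$ and $n\in[N]$, are independent uniform $T$-bit strings. As in [1], $T$ may be taken large enough for any required splitting.

The workers form disjoint clusters $\mathcal K_1,\dots,\mathcal K_C$, some initial and some newly arrived. Cluster $c$ has $K_c$ workers, each caching $Nt_c/K_c$ files, where $t_c\in[K_c-1]$. Put $\rho_c=(K_c-t_c)/t_c$. Let $\mathcal H_n$ be the set of workers caching file $n$. Each of them knows $v_{q,n}$ for every $q$. The placement is *Cartesian* if, for a uniformly random $n$, the sets $\mathcal H_n\cap\mathcal K_c$ are independent and uniform over the $t_c$-subsets of $\mathcal K_c$.

A set $\mathcal D$ of workers disconnects before Shuffle, and $\delta_c=|\mathcal D\cap\mathcal K_c|$. The set $\mathcal D$ is *feasible* if every file has a connected holder. After reassignment, each function belongs to one connected worker, which must recover all $N$ of its IVs. Worker $k$ has $\gamma_k$ functions. A connected worker is *active* if $\gamma_k>0$ and *idle* otherwise.

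**Definition 1 (Level assignment).** An assignment is *level with profile* $(a_c,m_c)_{c\in[C]}$ if cluster $c$ has $a_c$ active workers and each of them has $m_c$ functions. We put $m_c=0$ if $a_c=0$.

**Definition 2 (Optimal loads).** The load of a scheme is the number of broadcast bits divided by $NQT$. Let $L^*$ be its infimum over all $T$ and all zero-error schemes in which each connected worker broadcasts a function of its own IVs. Let $L^*_{\rm s}$ be the infimum when a server broadcasts an arbitrary function of all IVs.

A server can imitate the workers, so $L^*_{\rm s}\le L^*$. Neither definition restricts the encoders or decoders.

**Definition 3 (Regular placement).** Cluster $c$ is *regular* if every file has exactly $t_c$ holders in it. A placement is regular if all its clusters are.

The tolerance guarantee of [1] is that all files survive whenever $\delta_c<t_c$ for some $c$. The regular placements are exactly those with this guarantee. Indeed, if cluster $c$ is not regular, some file has fewer than $t_c$ holders in it, and disconnecting all holders of that file violates the guarantee.

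### B. Preliminaries

Fix integers $0\le a_c\le K_c$ and reals $m_c\ge0$. Let $s_c$ be the size of the intersection of a uniform $t_c$-subset of $\mathcal K_c$ with a fixed $a_c$-subset:
$$
\Pr(s_c=s)=\binom{a_c}{s}\pi_c(s),\qquad \pi_c(s)=\binom{K_c-a_c}{t_c-s}\Big/\binom{K_c}{t_c}.
$$
For integers $r\ge0$, define
$$
u_c(r)=\mathbb E[(a_c-s_c)\mathbf 1\{s_c<r\}],\qquad h_c(r)=\mathbb E[s_c\mathbf 1\{s_c\le r\}],\qquad \nu_c(r)=\frac{u_c(r)}{h_c(r)},
$$
with $\nu_c(r)=0$ when $h_c(r)=0$.

**Definition 4 (Cluster index).** Let $\Theta_1,\dots,\Theta_C$ be uniform on $(0,1)$, with all $s_c$ and $\Theta_c$ independent. The index of cluster $c$ is $\xi_c=m_c\,\nu_c(\lfloor s_c/\Theta_c\rfloor)$.

To describe its law, put
$$
\beta_c(\lambda)=\mathbb E(1-\lambda s_c)^+,\qquad r_c(x)=\min\{r\ge1:m_c\nu_c(r)>x\}\quad(x\ge0),
$$
where $\min\emptyset=\infty$.

**Lemma 1.** If $a_c\ge1$, then for $r\in[a_c]$,
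$$
u_c(r)-u_c(r-1)=r\binom{a_c}{r}\pi_c(r-1),\qquad h_c(r)-h_c(r-1)=r\binom{a_c}{r}\pi_c(r). \tag{1}
$$
In this case $u_c=\nu_ch_c$, the sequence $\nu_c$ is nondecreasing, and $\nu_c(r)=\rho_c$ for $r\ge a_c$. For every $a_c$, we have $\Pr(\xi_c\le x)=\beta_c(1/r_c(x))$.

*Proof:* See Appendix A.

**Lemma 2 (Lovász [15]).** Let $g$ be a submodular function on the subsets of a finite set, with $g(\emptyset)=0$. For nonnegative vectors $\omega$, put $\hat g(\omega)=\int_0^\infty g(\{i:\omega_i>\theta\})\,d\theta$. Then $\hat g(\omega+\omega')\le\hat g(\omega)+\hat g(\omega')$.

## III. Main Results

For a profile $(a_c,m_c)_{c\in[C]}$, define
$$
\Lambda=\frac1Q\,\mathbb E\Big[\max_{c\in[C]}\xi_c\Big]=\frac1Q\int_0^\infty\Big(1-\prod_{c=1}^C\beta_c\big(1/r_c(x)\big)\Big)\,dx. \tag{2}
$$
The second equality follows from Lemma 1. The integrand is a step function with at most $\sum_ca_c$ jumps, so $\Lambda$ is an explicit finite sum.

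**Theorem 1 (Exact load).** For the Cartesian placement, any disconnection set, and any level assignment,
$$
L^*_{\rm s}=\Lambda .
$$
If the idle workers jointly cache every file, that is, if $a_c+\delta_c<t_c$ for some $c$, then also $L^*=\Lambda$. In both cases a linear code attains the optimum.

*Proof:* Section VI gives the code. The lower bound is a special case of Theorem 4(a).

In [1], each initial worker starts with one function and each arriving worker with none. Giving the abandoned functions to distinct arriving workers is then a level assignment. If, in addition, some arriving cluster has $t_c>|\mathcal D|$, Theorem 1 determines $L^*$ without a server.

**Corollary 1 (Clusters that are fully active or inactive).** Suppose that $a_c=K_c$ for $c\le C'$ and $a_c=0$ for $c>C'$, with the clusters numbered so that $m_1\rho_1\ge\dots\ge m_{C'}\rho_{C'}$. Then
$$
\Lambda=\frac1Q\sum_{c=1}^{C'}\frac{m_c(K_c-t_c)}{(t_1+1)(t_2+1)\cdots(t_c+1)}. \tag{3}
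$$

*Proof:* See Appendix D.

With an arrival and no disconnection, (3) with $m_c=1$ is the optimal load of the placement of [1]. It is strictly below the load $\rho_1/Q$ achieved there. For the two-group caching instance of [7, Example 2], (3) gives the optimal rate $5/12$ for that placement, in place of $4/9$.

**Theorem 2 (Shuffle without a helper).** Take the Cartesian placement, a feasible $\mathcal D$, and a level assignment. Put
$$
\varepsilon=\min_c\binom{a_c+\delta_c}{t_c}\Big/\binom{K_c}{t_c},\qquad R=\sum_c(t_c-K_c+a_c)^+ .
$$
Then $\Lambda\le L^*\le\min\{\Lambda+\varepsilon,\,2\Lambda\}$. If $R\ge2$, then also $L^*\le\frac{R}{R-1}\Lambda$.

*Proof:* The lower bound is $L^*_{\rm s}\le L^*$. The upper bounds are proved in Section VI-D.

Here $R$ is the smallest number of active holders of a file. Some gap is unavoidable without a helper. For one fully active cluster, [2] gives $L^*=(1+1/t_1)\Lambda$.

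A *staircase* is a path in $[0,1]^C$ that starts at the origin and has finitely many segments, each increasing one coordinate.

**Theorem 3 (Path converse).** Take any placement, disconnection set, and assignment. Choose sets $\mathcal A_c\subseteq\mathcal K_c\setminus\mathcal D$, and put
$$
s_{c,n}=|\mathcal H_n\cap\mathcal A_c|,\qquad d_{c,n}=\sum_{k\in\mathcal A_c\setminus\mathcal H_n}\gamma_k .
$$
For every staircase $\Gamma$,
$$
L^*_{\rm s}\ge\frac1{NQ}\sum_{n=1}^N\sum_{c=1}^Cd_{c,n}\int_\Gamma\mathbf 1\{\lambda_c(s_{c,n}+1)<1\}\prod_{j\ne c}(1-\lambda_js_{j,n})^+\,d\lambda_c. \tag{4}
$$

*Proof:* See Appendix B.

If $\Gamma$ is the unit segment along axis $c$, the bound is $\frac1{NQ}\sum_nd_{c,n}/(s_{c,n}+1)$. Thus [1, Theorem 2] holds for all codes.

**Remark 1.** Take two fully active clusters with $(K_c,t_c)=(3,1)$ and $m_c=1$. Then $QL^*_{\rm s}=3/2$. The acyclic bound orders the workers and sums, over $k$, the fraction of files missed by all of the first $k$. Its best value is $(6+4+2+1)/9=13/9$. A one-shot XOR serves at most two workers, because among three receivers two would share a cluster and both cache the file wanted by the third. One-shot delivery therefore needs $QL\ge2$. Neither standard tool reaches the optimum.

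**Theorem 4 (Optimal reassignment and placement).**

(a) Take the Cartesian placement, any disconnection set, and any assignment. Choose sets $\mathcal A_c\subseteq\mathcal K_c\setminus\mathcal D$. Let $a_c=|\mathcal A_c|$, and let $m_c$ be the mean of $\gamma_k$ over $\mathcal A_c$, or $0$ if the set is empty. Then $L^*_{\rm s}\ge\Lambda$.

(b) Take any regular placement and any profile of a level assignment. Choose the active set of each cluster independently and uniformly among its $a_c$-subsets. Then $\mathbb E[L^*_{\rm s}]\ge\Lambda$.

*Proof:* See Appendix C.

By (a), once the number of functions in each cluster is fixed, spreading them evenly over its survivors minimizes $L^*_{\rm s}$, provided that the numbers divide evenly. By (b), the Cartesian placement minimizes both the average and the maximum of $L^*_{\rm s}$ over the active sets, among all regular placements. It does so for all profiles at once.

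The last result lets arriving workers bring their own demands, as in dynamic coded caching.

**Corollary 2 (Successive arrivals).** Suppose that nobody disconnects, that every worker of cluster $c$ has $m_c\ge1$ functions, and that $m_1\rho_1\ge\dots\ge m_C\rho_C$. If clusters $1,\dots,C-1$ are regular, then for every placement of cluster $C$, the load $L^*_{\rm s}$ is at least (3) with $C'=C$. Equality requires cluster $C$ to be regular. Consequently, when the clusters arrive in this order, no cache-preserving policy can match the Cartesian server-aided loads at the first $j-1$ stages and beat it at stage $j$.

*Proof:* See Appendix D.

For equal cache sizes and $m_c=1$, rebuilding all caches would give the server-aided MN load $\frac{\rho_1}{Q}\big(1-\frac1{1+\sum_ct_c}\big)$. Stage-by-stage optimal placement gives $\frac{\rho_1}{Q}\big(1-\frac1{\prod_c(1+t_c)}\big)$. Appendix D shows that the largest ratio between the two is exactly $75/64$.

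## IV. Numerical Results

Consider two initial clusters with $(K_c,t_c)=(4,2)$, so that $Q=8$, and an arriving cluster with $(K_3,t_3)=(6,4)$. Abandoned functions go to distinct arriving workers. In every column below, the idle workers cache all files. The entries are values of $QL$, and the scheme of [1] is run with the same assignment.

| $(\delta_1,\delta_2)$ | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(2,1)$ |
|---|---|---|---|---|
| Scheme of [1] | $1$ | $1$ | $1$ | $1$ |
| Optimum (Theorem 1) | $8/9$ | $11/12$ | $9/10$ | $107/120$ |
| One-shot converse of [1] | $2/3$ | $2/3$ | $2/3$ | $2/3$ |

For example, in the column $(1,0)$, the product in (2) equals $1/36$ on $[0,\frac12)$, $1/12$ on $[\frac12,\frac23)$, $1/6$ on $[\frac23,1)$, and $1$ afterwards.

## V. Illustrative Example

Take two clusters with $(K_c,t_c)=(3,1)$, each of which has lost one worker, and a server. Workers $1,2$ survive in the first cluster and workers $3,4$ in the second. Let worker $k$ reduce function $k$. Name the nine files $ij$ after their holders, where $i\in\{0,1,2\}$, $j\in\{0,3,4\}$, and $0$ denotes a lost worker. The code consists of two $3\times3$ arrays, called layers.

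The first layer delivers the IVs that have no surviving holder in the requester's cluster:
$$
y(i,j)=v_{i,0j}\oplus v_{j,i0},\qquad\text{where } v_{0,\cdot}=0 .
$$
Since $y(0,0)=0$, it costs 8 transmissions.

For the second layer, put $z_j=v_{1,2j}\oplus v_{2,1j}$ and $z'_i=v_{3,i4}\oplus v_{4,i3}$, and form
$$
\begin{array}{c|ccc}
 & j=0 & j=3 & j=4\\\hline
i=0 & 0 & z'_0 & z'_0\\
i=1 & z_0 & z_3\oplus z'_1 & z_4\oplus z'_1\\
i=2 & z_0 & z_3\oplus z'_2 & z_4\oplus z'_2
\end{array}
$$
The four mixed entries add to zero, so 5 transmissions determine the array.

Worker 1 reads row $i=1$ of both layers. In the first it cancels $v_{j,10}$ and obtains $v_{1,0j}$. In the second it cancels $z'_1$ and $v_{2,1j}$ and obtains $v_{1,2j}$. The other workers decode symmetrically.

The total is 13 transmissions, whereas the delivery of [1] uses 16 for every nine files. Here $\nu_c(1)=1$, $\nu_c(2)=2$, $\beta_c(1)=1/3$, and $\beta_c(1/2)=2/3$. Hence $Q\Lambda=(1-\frac19)+(1-\frac49)=\frac{13}9$, and the code is optimal.

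## VI. General Achievable Scheme

Fix the Cartesian placement and a level assignment, and let $\mathcal A_c$ be the active set of cluster $c$. In Sections VI-A to VI-C a server transmits, and we omit clusters with $a_c=0$, whose factors in (2) equal 1.

The *type* of file $n$ is $(\mathcal H_n\cap\mathcal A_c)_c$. A fraction $\prod_c\pi_c(|\mathcal T_c|)$ of the files has type $(\mathcal T_c)_c$.

### A. Coding Matrices for One Cluster

Let $\mathcal R_c$ be a set of $F_c=a_c!\binom{K_c}{t_c}$ rows. Label each row $f$ by a set $\mathcal T(f)\subseteq\mathcal A_c$, using each set $\mathcal T$ exactly $F_c\pi_c(|\mathcal T|)$ times. Let $\mathbb F$ be a finite field of characteristic 2 with at least $\max_cF_c$ elements.

**Proposition 1.** For each $r\in[a_c]$ there is a matrix $G_{c,r}$ over $\mathbb F$, with row set $\mathcal R_c$ and columns $e$ labeled by sets $\mathcal S(e)\subseteq\mathcal A_c$, that has the following properties.

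1. If $G_{c,r}(f,e)\ne0$, then $\mathcal T(f)\subseteq\mathcal S(e)$.
2. For each $k\in\mathcal A_c$, the submatrix on the rows with $k\in\mathcal T(f)$ and the columns with $k\in\mathcal S(e)$ is square and invertible.
3. A set of size $\sigma$ labels no column if $\sigma<r$, exactly $F_ch_c(r)/\big(r\binom{a_c}{r}\big)$ columns if $\sigma=r$, and exactly $F_c\pi_c(\sigma)$ columns if $\sigma>r$.

In particular, $G_{c,r}$ has $F_c(1-\beta_c(1/r))$ columns.

*Proof:* The matrix is block diagonal. Each row with $|\mathcal T(f)|>r$ forms a $1\times1$ block with entry 1, whose column is labeled $\mathcal T(f)$.

For each $\mathcal T$ with $|\mathcal T|\le r$, distribute the rows labeled $\mathcal T$ evenly among the $r$-subsets of $\mathcal A_c$ that contain $\mathcal T$. This is possible because the number of such rows is a multiple of $a_c!$. The rows given to an $r$-set $\mathcal S$ form one block. By symmetry, each $k\in\mathcal S$ occurs in the same number $b$ of row labels of this block, and $b$ does not depend on $\mathcal S$. Counting incidences gives $\binom{a_c}{r}rb=F_ch_c(r)$.

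Give this block $b$ columns labeled $\mathcal S$, and fill it with a Vandermonde matrix with a distinct node for each row. Any $b$ of its rows form an invertible matrix. Properties 1–3 follow. The number of columns is
$$
F_c\big(h_c(r)/r+\Pr(s_c>r)\big)=F_c\,\mathbb E\min\{1,s_c/r\}=F_c(1-\beta_c(1/r)).\qquad\blacksquare
$$

Let $G_{c,\infty}$ be the matrix with no columns.

### B. Construction of the Layers

Choose a positive integer $J$ such that all $Jm_c\nu_c(r)$ are integers. The layers are numbered $\ell=0,\dots,J\max_c(m_c\rho_c)-1$. In layer $\ell$, cluster $c$ uses the matrix $G^\ell_c=G_{c,r_c(\ell/J)}$. By Lemma 1, it uses $G_{c,r}$ in exactly $Jm_c(\nu_c(r)-\nu_c(r-1))$ layers.

**Proposition 2 (Coverage).** Over all layers, each set $\mathcal S\subseteq\mathcal A_c$ of size $\sigma\ge1$ labels exactly $Jm_cF_c\pi_c(\sigma-1)$ columns.

*Proof:* Drop the subscript $c$ and write $w=\sigma\binom a\sigma$. By Property 3, the count divided by $Jm_cF_c$ is
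$$
\nu(\sigma-1)\pi(\sigma)+\big(\nu(\sigma)-\nu(\sigma-1)\big)\frac{h(\sigma)}w .
$$
Substitute $\pi(\sigma)=(h(\sigma)-h(\sigma-1))/w$ from (1), and use $\nu h=u$. The expression becomes $(u(\sigma)-u(\sigma-1))/w$, which is $\pi(\sigma-1)$ by (1). $\blacksquare$

Let $F=\prod_cF_c$. A *packet* has $NT/(JF)$ bits and is viewed as a vector over $\mathbb F$. From the files of a type $(\mathcal T_j)_j$ with $k\notin\mathcal T_c$, worker $k\in\mathcal A_c$ needs
$$
Jm_cF\prod_j\pi_j(|\mathcal T_j|) \tag{5}
$$
packets.

Consider triples $(\ell,e,\boldsymbol f_{-c})$, where $e$ is a column of $G_c^\ell$ and $\boldsymbol f_{-c}\in\prod_{j\ne c}\mathcal R_j$. By Proposition 2, the number of triples with $\mathcal S(e)=\mathcal T_c\cup\{k\}$ and $\mathcal T(f_j)=\mathcal T_j$ for all $j\neq c$ is also (5). Match the packets bijectively with these triples.

Each triple now has one packet for every $k\in\mathcal S(e)$. That packet is cached by all workers in
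$$
(\mathcal S(e)\setminus\{k\})\cup\bigcup_{j\ne c}\mathcal T(f_j). \tag{6}
$$
Let $z_c^\ell(e,\boldsymbol f_{-c})$ be the sum of the packets of the triple. Layer $\ell$ is the array
$$
y^\ell(\boldsymbol f)=\sum_c\sum_eG_c^\ell(f_c,e)\,z_c^\ell(e,\boldsymbol f_{-c}),\qquad\boldsymbol f\in\prod_c\mathcal R_c. \tag{7}
$$

### C. Delivery

Let $W_c=\mathbb F^{\mathcal R_c}$, and let $Y_c\subseteq W_c$ be the column space of $G_c^\ell$. In each packet coordinate, the array (7) lies in
$$
Y=\sum_cW_1\otimes\dots\otimes W_{c-1}\otimes Y_c\otimes W_{c+1}\otimes\dots\otimes W_C .
$$
The quotient of $\bigotimes_cW_c$ by $Y$ is $\bigotimes_c(W_c/Y_c)$. By Proposition 1,
$$
\dim Y\le F\Big(1-\prod_c\beta_c\big(1/r_c(\ell/J)\big)\Big).
$$
Choose $\dim Y$ positions whose values determine every array in $Y$. The server broadcasts $y^\ell$ at these positions only. Each $r_c$ is constant on $[\ell/J,(\ell+1)/J)$, so summing over the layers gives load at most $\Lambda$.

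*Decoding:* Worker $k\in\mathcal A_c$ reconstructs $y^\ell$, fixes $\boldsymbol f_{-c}$, and reads the positions with $k\in\mathcal T(f_c)$. By (6), it caches every packet that another cluster contributes at these positions, and it cancels them. By Property 1, the remaining terms involve only columns $e$ with $k\in\mathcal S(e)$. By Property 2, it recovers $z_c^\ell(e,\boldsymbol f_{-c})$ for each of these columns. By (6) again, it caches all summands of this sum except its own packet. Repeating this for all $\ell$ and $\boldsymbol f_{-c}$ yields every packet it needs. Hence $L^*_{\rm s}\le\Lambda$.

### D. Delivery without a Server

Assume that $\mathcal D$ is feasible.

*Idle senders.* Let cluster $c$ attain the minimum in the definition of $\varepsilon$, and let $\mathcal E$ be its set of idle workers. A fraction $\varepsilon$ of the files has no holder in $\mathcal E$. If $\mathcal E$ is empty, then $\varepsilon=1$, and uncoded Shuffle gives $L^*\le\Lambda+\varepsilon$.

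Otherwise, divide each IV of file $n$ equally among the workers of $\mathcal H_n\cap\mathcal E$, or among all of $\mathcal E$ if this intersection is empty. Permutations of $\mathcal E$ preserve the types and the distribution of holder sets. Thus, for each function and type, every worker of $\mathcal E$ is allotted exactly a fraction $1/|\mathcal E|$ of the bits.

Each of these workers runs the server's code on its share, at load at most $\Lambda/|\mathcal E|$. During this step, senders and receivers treat the IVs of files with no holder in $\mathcal E$ as zero. Connected holders then send those IVs uncoded, at load at most $\varepsilon$. Hence $L^*\le\Lambda+\varepsilon$. If $a_c+\delta_c<t_c$ for some $c$, then $\mathcal D$ is feasible and $\varepsilon=0$. This completes the achievability part of Theorem 1.

*Active senders.* Suppose that $R\ge2$, and consider a broadcast position $\boldsymbol f$. The set $\bigcup_c\mathcal T(f_c)$ contains at least $R$ workers. Choose $k_1,\dots,k_R$ among them. By Property 1 and (6), each caches all packets occurring in $y^\ell(\boldsymbol f)$ except those it requests. We can therefore write $y^\ell(\boldsymbol f)=p_1+\dots+p_R$, where $k_i$ can compute $p_j$ for every $j\ne i$.

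Split each packet into $R-1$ equal parts, and identify $\mathbb F^{R-1}$ linearly with $\mathbb F^R/\langle(1,\dots,1)\rangle$. Represent $p_j$ by the vector $\tilde p_j$ whose $j$-th coordinate is zero. Worker $k_i$ can compute the $i$-th coordinate of $\sum_j\tilde p_j$, and it broadcasts this coordinate. All workers then learn $y^\ell(\boldsymbol f)$ at a cost of $R/(R-1)$ packets. This is an instance of the gradient coding idea of [17], and it gives $L^*\le\frac R{R-1}\Lambda$.

*General case.* Theorem 4 of [16] states that, when every requested block is held by some node, the shortest binary linear solution sent by the nodes is at most twice as long as the shortest one sent by a server. Our code is binary linear because $\mathbb F$ has characteristic 2. Hence $L^*\le2\Lambda$, which completes the proof of Theorem 2.

## VII. Conclusion

For level assignments with a helper, the optimal Shuffle load of the Cartesian placement is the normalized expected maximum of the cluster indices, for every disconnection set. In the server-aided model, no equally tolerant placement has a smaller average or worst-case load over the active sets of a given profile. We have not determined the exact load for general non-level assignments, or for general systems without a helper. Our code also splits the IVs finely, and we have not tried to minimize this splitting.

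## Appendix A: Proof of Lemma 1

Drop the subscript $c$. If $a=0$, then $\xi=0$, $r(x)=\infty$, and $\beta\equiv1$, as required. Assume that $a\ge1$.

The identities (1) follow from the definitions and from $(a-r+1)\binom a{r-1}=r\binom ar$. For $r\ge a$, we have $\nu(r)=\mathbb E[a-s]/\mathbb E[s]=\rho$.

To prove $u=\nu h$, it suffices to show that $h(r)=0$ implies $u(r)=0$. This is clear for $r=0$. If $r\ge1$ and $h(r)=0$, then $r<a$ and $\pi(1)=\dots=\pi(r)=0$. Since $t\ge1$, the inequality $\pi(0)>0$ would imply $\pi(1)>0$. Hence $\pi(0)=0$, and so $u(r)=0$.

The sequence $\pi$ is log-concave and its support is an interval. Therefore $\pi(\sigma-1)\pi(r)\le\pi(\sigma)\pi(r-1)$ for $1\le\sigma<r\le a$. Multiplying by $\sigma\binom a\sigma$ and summing over $\sigma$ gives
$$
u(r-1)\pi(r)\le h(r-1)\pi(r-1).
$$
By (1), this implies $u(r-1)h(r)\le h(r-1)u(r)$. Hence $\nu(r-1)\le\nu(r)$ if $h(r-1)>0$. Otherwise $\nu(r-1)=0$, and the inequality is trivial.

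By monotonicity, $\xi\le x$ if and only if $\lfloor s/\Theta\rfloor<r(x)$, that is, if and only if $\Theta>s/r(x)$. This event has probability $\beta(1/r(x))$. $\blacksquare$

## Appendix B: Proof of Theorem 3

Fix a scheme of load $L$ with broadcast $X$. Let $\mathcal A=\bigcup_c\mathcal A_c$. For $k\in\mathcal A$, let $\mathcal I_k$ be the set of IVs that $k$ needs and does not cache. These sets are disjoint. Put $\mathcal I=\bigcup_k\mathcal I_k$, and let $\mathcal J_k\subseteq\mathcal I$ consist of $\mathcal I_k$ and the members of $\mathcal I$ cached by $k$.

*Step 1: A submodular function.* For $\mathcal B\subseteq\mathcal I$, let $V_{\bar{\mathcal B}}$ be the collection of all IVs outside $\mathcal B$, including those outside $\mathcal I$. Define
$$
g(\mathcal B)=\frac1TH(X\mid V_{\bar{\mathcal B}})=\frac1TH(X,V_{\bar{\mathcal B}})-(NQ-|\mathcal B|).
$$
The first expression shows that $g$ is nonnegative and nondecreasing, with $g(\emptyset)=0$ and $g(\mathcal I)\le NQL$. The second shows that $g$ is submodular.

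Let $\mathcal B'=\mathcal B\setminus(\mathcal J_k\setminus\mathcal I_k)$. The IVs outside $\mathcal B'$ include the whole cache of $k$, so together with $X$ they determine the IVs in $\mathcal B\cap\mathcal I_k$. The chain rule gives
$$
g(\mathcal B)\ge g(\mathcal B')=|\mathcal B\cap\mathcal I_k|+g(\mathcal B\setminus\mathcal J_k). \tag{8}
$$

*Step 2: One worker.* Let $\omega\ge0$ be a vector indexed by $\mathcal I$, and let $\eta>0$. Split the integral defining $\hat g(\omega)$ at $\theta=\eta$, and apply (8) for $\theta<\eta$. Then apply Lemma 2:
$$
\begin{aligned}
\hat g(\omega)&\ge\sum_{i\in\mathcal I_k}\min\{\omega_i,\eta\}+\hat g\big(\min\{\omega,\eta\}\mathbf 1_{\mathcal I\setminus\mathcal J_k}\big)+\hat g\big((\omega-\eta)^+\big)\\
&\ge\sum_{i\in\mathcal I_k}\min\{\omega_i,\eta\}+\hat g\big((\omega-\eta\mathbf 1_{\mathcal J_k})^+\big).
\end{aligned}\tag{9}
$$
Thus we may lower the weights on $\mathcal J_k$ by $\eta$, stopping at zero, and collect the decrease that occurs on $\mathcal I_k$.

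*Step 3: One cluster.* Put $\sigma_c(i)=|\{k\in\mathcal A_c:i\in\mathcal J_k\}|$ and $\mathcal I^{(c)}=\bigcup_{k\in\mathcal A_c}\mathcal I_k$. Apply (9) once for each $k\in\mathcal A_c$, in a uniformly random order. For every order, the final weights are $\omega'_i=(\omega_i-\eta\sigma_c(i))^+$.

The weight of $i\in\mathcal I^{(c)}$ is lowered in $\sigma_c(i)$ steps, and the successive decreases do not depend on the order. We collect the decrease at the step of the worker that requests $i$. This is equally likely to be any of the $\sigma_c(i)$ steps. Averaging over the orders gives
$$
\hat g(\omega)-\hat g(\omega')\ge\sum_{i\in\mathcal I^{(c)}}\frac{\omega_i-\omega'_i}{\sigma_c(i)}. \tag{10}
$$

*Step 4: All clusters.* With independent $\Theta_j$ uniform on $(0,1)$, define
$$
\Phi(\boldsymbol\lambda)=\mathbb E\,g\big(\{i\in\mathcal I:\lambda_j\sigma_j(i)<\Theta_j\text{ for all }j\}\big).
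$$
Then $\Phi\ge0$ and $\Phi(\boldsymbol 0)=g(\mathcal I)\le NQL$.

Consider a segment from $\boldsymbol\lambda$ to $\boldsymbol\lambda'$ that raises coordinate $c$ by $\eta$. Condition on $\Theta_j$ for all $j\ne c$. The conditional expectation defining $\Phi(\boldsymbol\lambda)$ is $\hat g(\omega)$, where
$$
\omega_i=(1-\lambda_c\sigma_c(i))^+\prod_{j\ne c}\mathbf 1\{\lambda_j\sigma_j(i)<\Theta_j\}.
$$
The one defining $\Phi(\boldsymbol\lambda')$ is $\hat g(\omega')$, with $\omega'$ as in Step 3. Taking expectations in (10) yields
$$
\Phi(\boldsymbol\lambda)-\Phi(\boldsymbol\lambda')\ge\sum_{i\in\mathcal I^{(c)}}\ \prod_{j\ne c}(1-\lambda_j\sigma_j(i))^+\int_{\lambda_c}^{\lambda_c+\eta}\mathbf 1\{z\sigma_c(i)<1\}\,dz .
$$
File $n$ contributes $d_{c,n}$ members to $\mathcal I^{(c)}$. Each has $\sigma_c(i)=s_{c,n}+1$ and $\sigma_j(i)=s_{j,n}$ for $j\ne c$. Sum over the segments of $\Gamma$. The left sides telescope to at most $NQL$, which proves (4). $\blacksquare$

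## Appendix C: Proof of Theorem 4

Let $n$ be uniform on $[N]$. In part (b), let $\mathcal A_c$ be the random active sets, chosen independently of $n$. In both parts, the variables $s_{c,n}$, $c\in[C]$, are independent with the laws of the $s_c$, and
$$
\mathbb E[d_{c,n}\mid s_{1,n},\dots,s_{C,n}]=m_c(a_c-s_{c,n}).
$$
In (a), this holds because the holder sets of the clusters are independent, and $\mathcal H_n\cap\mathcal A_c$ is uniform given its size. In (b), it holds for each fixed $n$, because $|\mathcal H_n\cap\mathcal K_c|=t_c$ and the $\mathcal A_c$ are independent and uniform.

Thus, for a staircase that depends only on the profile, $Q$ times the right side of (4), averaged over the active sets in case (b), equals
$$
\sum_c\int_\Gamma m_c\,\mathbb E\big[(a_c-s_c)\mathbf 1\{\lambda_c(s_c+1)<1\}\big]\prod_{j\ne c}\beta_j(\lambda_j)\,d\lambda_c. \tag{11}
$$

For $r\in[a_c]$, let *segment $(c,r)$* raise $\lambda_c$ to $1/r$, starting from $1/(r+1)$ if $r<a_c$ and from $0$ if $r=a_c$. In the interior of this segment, the expectation in (11) equals $u_c(r)$, and $-\beta_c'(\lambda_c)=h_c(r)$. Since $u_c=\nu_ch_c$, the segment contributes $m_c\nu_c(r)\Delta_{c,r}$ to (11), where $\Delta_{c,r}$ is the decrease of $\prod_j\beta_j(\lambda_j)$ along it.

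Traverse the segments in nonincreasing order of $m_c\nu_c(r)$, breaking ties in favor of larger $r$. Since $\nu_c$ is nondecreasing, the segments of cluster $c$ occur in the order $r=a_c,\dots,1$. They therefore form a staircase.

For each $x\ge0$, the segments with $m_c\nu_c(r)>x$ form an initial part of this staircase, which ends at the point $(1/r_c(x))_c$. Hence (11) equals
$$
\sum_{c,r}m_c\nu_c(r)\Delta_{c,r}=\int_0^\infty\sum_{(c,r):\,m_c\nu_c(r)>x}\Delta_{c,r}\,dx=\int_0^\infty\Big(1-\prod_c\beta_c\big(1/r_c(x)\big)\Big)dx=Q\Lambda .
$$
Theorem 3 now gives both statements. $\blacksquare$

## Appendix D: Proofs of Corollaries 1 and 2

*Corollary 1.* If $a_c=K_c$, then $s_c=t_c$. Thus $\nu_c(r)=0$ for $r\le t_c$, and $\nu_c(r)=\rho_c$ for $r>t_c$. It follows that $\xi_c=m_c\rho_c$ with probability $t_c/(t_c+1)$, and $\xi_c=0$ otherwise. The maximum is the first nonzero index, which belongs to cluster $c$ with probability $t_c/\prod_{j\le c}(t_j+1)$. This gives (3). $\blacksquare$

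*Corollary 2.* Apply Theorem 3 with $\mathcal A_c=\mathcal K_c$. Raise $\lambda_c$ to $1/(t_c+1)$ for $c=1,\dots,C-1$ in turn, and then raise $\lambda_C$ to 1. By regularity, the first $C-1$ segments give the first $C-1$ terms of (3). The last gives
$$
\frac{m_C}{Q\prod_{j<C}(t_j+1)}\cdot\frac1N\sum_n\frac{K_C-s_{C,n}}{s_{C,n}+1}.
$$
The function $s\mapsto(K_C-s)/(s+1)$ is strictly convex, and the $s_{C,n}$ have mean $t_C$. This expression is therefore at least the last term of (3), with equality only if cluster $C$ is regular.

By induction, a policy that matches the Cartesian loads at the first $j-1$ stages has made clusters $1,\dots,j-1$ regular. The bound then applies at stage $j$. $\blacksquare$

Finally, put $\tau=\sum_ct_c$. Since $1+t_c\le2^{t_c}$, the ratio considered after Corollary 2 is at most $(1+1/\tau)(1-2^{-\tau})$, with equality when all $t_c=1$. For $\tau=1,\dots,5$, this bound equals $1$, $9/8$, $7/6$, $75/64$, and $93/80$. For $\tau\ge6$, it is below $7/6$. The maximum is $75/64$.
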